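\documentclass[onecolumn,draftcls]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\xh}{\hat{x}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dreg}{d_{\mathrm{reg}}}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Q-MAP denoising attains the information dimension exactly for flat sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

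\begin{abstract}
The quantized maximum a posteriori (Q-MAP) denoiser is a regularized least squares estimator built from the quantized law of the source. For two families of structured sources, Zhou and Jalali showed that its mean square error, divided by the noise variance, tends to the information dimension as the noise vanishes. We ask what this property forces on the source, and whether another regularizer could succeed where Q-MAP fails. We answer both questions for all bounded random vectors that have an information dimension. On average over noise levels, some regularizer attains the information dimension if and only if the source is flat, meaning that at most places and scales it resembles the uniform measure on a plane. This holds even if the weight is tuned freely and the regularizer is redesigned in every octave of noise levels. For flat sources Q-MAP is optimal, and so is a single noise-independent regularizer obtained by renormalizing its weights. Under the usual density bounds, optimality at almost every signal is equivalent to rectifiability. In particular, no regularizer attains the information dimension of a scalar self-similar source of dimension strictly between zero and one. The proofs rest on a stability theorem, uniform over sources: a regularizer is nearly Bayes optimal throughout an octave only if the posterior is nearly Gaussian, and then Q-MAP is nearly optimal too.
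\end{abstract}

\section{Introduction}

\subsection{Problem statement}

A random vector $X\in\RR^n$ with law $\mu$ is observed as $Y=X+\sigma Z$, where $Z$ is an independent standard Gaussian vector. The posterior mean achieves the minimum mean square error (MMSE). Many denoisers instead solve
\begin{equation}\label{eq:prox}
\xh_\sigma(y)\in\argmin_{u\in\RR^n}\big[\,|y-u|^2+\lambda(\sigma)\phi(u)\big],
\end{equation}
where the regularizer $\phi$ describes the source and the weight $\lambda(\sigma)$ adapts to the noise.

The Q-MAP denoiser of Zhou and Jalali \cite{ZJ}, which has its origin in compressed sensing \cite{JM}, forms $\phi$ from the negative log-probabilities of quantized blocks. They consider memoryless sources with finitely many atoms and a density, and a Markov analogue of such sources. In both cases they find that the error divided by $\sigma^2$ tends to the information dimension. For the memoryless sources this is optimal, by the work of Wu and Verd\'u \cite{WV}. Zhou and Jalali anticipate a general theorem for well-behaved sources, and leave its formulation open.

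In this paper we start from the converse question. Suppose that a denoiser of the form \eqref{eq:prox} attains the information dimension. What must the source look like? And if Q-MAP fails on a source, does the fault lie with its weights, or with the form \eqref{eq:prox}?

At a single noise level there is no obstruction, since Gribonval \cite{Gribonval} showed that the posterior mean always solves \eqref{eq:prox} for some $\phi$ that depends on $\sigma$. The closest earlier result on several noise levels is due to Liu \cite[Appendix F]{Liu}. It says that if one penalty reproduces the posterior mean exactly, for a set of variances with an accumulation point, then the prior is Gaussian. This does not decide our question. The sources in \cite{ZJ} are far from Gaussian, and Q-MAP is nevertheless optimal for them to first order.

We show that the right condition is geometric. The information dimension is attainable exactly when most magnifications of $\mu$ are close to the uniform measure on a plane, whose dimension and direction may change with the place and the scale. Whenever it is attainable, Q-MAP attains it. This identifies the well-behaved sources of \cite{ZJ} at every fixed block length, and in particular among all bounded memoryless sources.

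We use the method of tangent measures \cite{Preiss,Mattila}, and we average over scales as in the scenery analysis of Furstenberg and Hochman \cite{Hochman}. The method requires a Gaussian characterization like that of \cite{Liu} which allows infinite measures, arbitrary weights and approximate equality. We prove one in Section~\ref{sec:reg}.

Section~\ref{sec:qmap} defines the denoisers. Section~\ref{sec:id} relates the information dimension to the MMSE and defines flatness. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} discusses their limits.

\subsection{Notations and definitions}

Throughout, $n$ is fixed and $X$ is bounded. The letters $c,C$ denote positive constants that depend only on $n$ and on their subscripts. We write $B(x,r)$ for an open ball, $B_r=B(0,r)$, and $\Hc^k_V$ for Lebesgue measure on a $k$-dimensional linear subspace $V$. For $k=0$ this is the Dirac measure $\delta_0$.

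Given a shift $\omega\in[0,1)^n$, the \emph{cells of level} $b\ge0$ are the cubes $\omega+2^{-b}(z+[0,1)^n)$, $z\in\ZZ^n$. The one that contains $x$ is $Q_b(x)$. For $\omega=0$ these are the cells of the $b$-bit quantizer $[x]_b$. The $m$-th \emph{octave} is $O_m=(2^{-m-1},2^{-m}]$, for $m\ge0$.

\section{Q-MAP denoiser}\label{sec:qmap}

\begin{definition}\label{def:reg}
A \emph{regularized denoiser} is a measurable map $(\sigma,y)\mapsto\xh_\sigma(y)$ that satisfies \eqref{eq:prox} for $\sigma\in O_m$ with some weight $\lambda(\sigma)>0$ and some $\phi=\phi_m$. Each $\phi_m:\RR^n\to(-\infty,\infty]$ is arbitrary, except that it is not identically infinite.
\end{definition}

No convexity or continuity is assumed. The regularizers and weights may be designed with full knowledge of $\mu$.

The \emph{Q-MAP denoiser} of level $b$ uses the regularizer
\[
c_b(u)=\min\{-\ln\mu(Q):\ Q\text{ is a cell of level }b,\ u\in\bar Q\}.
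\]
Taking closures ensures that minimizers exist. Ties may be broken by any measurable rule. This is the denoiser of \cite{ZJ} with the window equal to the block. Shorter sliding windows also fall under Definition~\ref{def:reg}, so our lower bounds apply to them. For a memoryless process, the sliding-window cost separates over the coordinates, and everything reduces to $n=1$.

In \cite{ZJ} the regularizer is $c_b/b$, and $b\to\infty$ before $\sigma\to0$. That limit can discard too much.

\begin{example}[Dense atoms]
Let $\mu$ be discrete, with an atom at every rational in $(0,1)$. Then $c_b\ge0$, and $c_b/b\to0$ at every atom. Hence, as $b\to\infty$, the estimate tends to the point of $[0,1]$ nearest to $Y$. Its normalized error tends to $1$ as $\sigma\to0$, although the information dimension is $0$.
\end{example}

One remedy is to tie $b$ to $\sigma$. Another is to renormalize by subtraction. The Q-MAP weight of a cell is a sum of conditional code lengths along its ancestors, and from each of these we subtract the smallest value available at that step. Thus, let $\Phi(Q)=0$ for cells of level $0$ with positive mass, and let $\Phi(Q)=\infty$ for null cells. If $Q$ has positive mass and is a child of $P$, let
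\[
\Phi(Q)=\Phi(P)+\ln\frac{\max\{\mu(Q'):\ Q'\text{ is a child of }P\}}{\mu(Q)}.
\]
The \emph{renormalized Q-MAP regularizer} is
\[
c_*(u)=\min\Big\{\lim_{b\to\infty}\Phi(Q^{(b)}):\ Q^{(0)}\supset Q^{(1)}\supset\cdots,\ Q^{(b)}\text{ has level }b,\ u\in\textstyle\bigcap_b\overline{Q^{(b)}}\Big\}.
\]
The chains of cells with positive mass form a compact space, on which $\lim_b\Phi$ is lower semicontinuous. So the minimum is attained, both here and in \eqref{eq:prox}. Note that $c_*$ does not depend on the noise level.

\section{Information dimension and MMSE}\label{sec:id}

The information dimension of $X$ is $d=\lim_{b}H([X]_b)/(b\ln2)$, when the limit exists \cite{Renyi}. Let $T_\sigma(y)=\EE[X|Y=y]$ and $\mmse(\sigma)=\EE|X-T_\sigma(Y)|^2$. For singular sources, $\mmse(\sigma)/\sigma^2$ need not converge \cite{WV}. Its average over octaves does:
\begin{equation}\label{eq:immse}
\lim_{M\to\infty}\frac1{M\ln2}\int_{2^{-M}}^1\frac{\mmse(\sigma)}{\sigma^2}\frac{d\sigma}{\sigma}=d.
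\end{equation}
Indeed, by the I-MMSE formula \cite{GSV}, the integral equals $I(X;X+2^{-M}Z)-I(X;X+Z)$. The first term differs from $H([X]_M)$ by at most $C$, because both $I(X;Y\,|\,[X]_M)$ and $H([X]_M|Y)$ are at most $C$ when $\sigma=2^{-M}$.

We therefore measure a denoiser by
\[
D(\xh)=\limsup_{M\to\infty}\frac1{M\ln2}\int_{2^{-M}}^1\frac{\EE|X-\xh_\sigma(Y)|^2}{\sigma^2}\frac{d\sigma}{\sigma},
\]
and we let $\dreg$ be the infimum of $D$ over all regularized denoisers. Put
\[
e(x,\sigma)=\frac{\EE|\xh_\sigma(x+\sigma Z)-T_\sigma(x+\sigma Z)|^2}{\sigma^2},\qquad
\Delta_m=\frac1{\ln2}\int_{O_m}\EE\,e(X,\sigma)\frac{d\sigma}\sigma .
\]
By orthogonality, $\Delta_m$ is the normalized excess error on the $m$-th octave. Let $\Gamma_m(\mu)$ be its infimum over all regularized denoisers. Octaves can be optimized separately, so \eqref{eq:immse} gives
\begin{equation}\label{eq:dreg}
D(\xh)=d+\limsup_M\frac1M\sum_{m<M}\Delta_m,\qquad
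\dreg=d+\limsup_M\frac1M\sum_{m<M}\Gamma_m .
\end{equation}

Any result of the type in \cite{ZJ}, namely $\lim_{\sigma\to0}\limsup_{b\to\infty}\sigma^{-2}\EE|X-\xh_\sigma(Y)|^2=d$, implies $\dreg=d$. The estimates are bounded, so Fatou's lemma provides one suitable $b$ for each octave.

Next we describe the local shape of the source. Call a measure $\nu$ \emph{normalized} if $\tilde\nu=e^{-|u|^2/2}\nu$ is a probability measure. Let $\rho(\nu,\nu')\le1$ be the Prokhorov distance between $\tilde\nu$ and $\tilde\nu'$. The \emph{blow-up} $\nu_{x,m}$ is the normalized multiple of $A\mapsto\mu(x+2^{-m}A)$. Thus $\tilde\nu_{x,m}$ is the posterior law of $2^m(X-x)$ given $Y=x$, at noise level $2^{-m}$. Define the closed sets
\begin{align*}
\Gc&=\{\nu:\ \tilde\nu\text{ is Gaussian, possibly degenerate}\},\\
\Fc&=\{(2\pi)^{-k/2}\Hc^k_V:\ 0\le k\le n,\ \dim V=k\}\subset\Gc .
\end{align*}

\begin{definition}
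The source is \emph{flat} if $\frac1M\sum_{m<M}\EE\,\rho(\nu_{X,m},\Fc)\to0$ as $M\to\infty$.
\end{definition}

\section{Main Results}\label{sec:main}

The first theorem answers both questions of the introduction.

\begin{theorem}\label{thm:flat}
Let $X$ be bounded, with information dimension $d$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\dreg=d$.
\item[(b)] The source is flat.
\item[(c)] The Q-MAP denoiser with $\omega=0$, $b=m+K$ and $\lambda=\sigma^2/K^2$ on $O_m$ satisfies $\lim_{K\to\infty}D(\xh)=d$.
\item[(d)] For almost every shift $\omega$, the denoiser with the single regularizer $c_*$ and $\lambda=\tau\sigma^2$ satisfies $\lim_{\tau\to0}D(\xh)=d$.
\end{enumerate}
\end{theorem}

The tunings in (c) and (d) do not depend on the source. If the source is not flat, then all regularized denoisers lose at least the fixed amount $\dreg-d>0$.

Behind this theorem is a statement about one octave, which involves no averaging over scales and no small-noise limit. Let $\Gamma^{\rm Q}_m(\mu)$ be the infimum of $\Delta_m$, over $b$ and $\omega$, for Q-MAP with the Bayesian weight $\lambda=2\sigma^2$. Let $g_m(\mu)=\EE\,\rho(\nu_{X,m},\Gc)$.

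\begin{theorem}\label{thm:octave}
For every sequence of bounded sources $\mu_j$ on $\RR^n$ and every sequence of octaves $m_j$,
\[
\Gamma_{m_j}(\mu_j)\to0\iff g_{m_j}(\mu_j)\to0\iff\Gamma^{\rm Q}_{m_j}(\mu_j)\to0 .
\]
\end{theorem}

In particular, for every $\epsilon>0$ there is a $\delta>0$, depending only on $n$ and $\epsilon$, with the following property. If any regularizer has excess error below $\delta$ on an octave, then Q-MAP, on a suitable grid, has excess error below $\epsilon$ there.

Asking for optimality at almost every individual signal leads to a classical notion. Call $\mu$ \emph{rectifiable} if $\mu=\sum_{k=0}^n\mu_k$, where $\mu_k$ is carried by countably many Lipschitz images of $\RR^k$ and is absolutely continuous with respect to $k$-dimensional Hausdorff measure.

\begin{theorem}\label{thm:rect}
Suppose that for $\mu$-almost every $x$ there is an $\alpha(x)\in[0,n]$ with
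\begin{equation}\label{eq:density}
0<\liminf_{r\to0}\frac{\mu(B(x,r))}{r^{\alpha(x)}}\le\limsup_{r\to0}\frac{\mu(B(x,r))}{r^{\alpha(x)}}<\infty .
\end{equation}
The following are equivalent.
\begin{enumerate}
\item[(a)] Some regularized denoiser has $e(x,\sigma)\to0$ as $\sigma\to0$, for $\mu$-almost every $x$.
\item[(b)] Q-MAP has this property, with $\omega=0$, one suitable level per octave, and suitable weights.
\item[(c)] The measure $\mu$ is rectifiable.
\end{enumerate}
\end{theorem}

Finally, we apply the criterion to scalar sources. The value of the information dimension does not decide whether it can be attained.

\begin{corollary}\label{cor}
Let $n=1$. If $d\in\{0,1\}$, then $\dreg=d$. If $0<d<1$, then $\dreg>d$ in each of the following cases.
\begin{enumerate}
\item[(i)] The law $\mu$ is self-similar, that is, $\mu=\sum_pq_p\,\mu\circ f_p^{-1}$ for finitely many nonconstant affine contractions $f_p$ and weights $q_p>0$. Overlaps are allowed.
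\item[(ii)] The binary digits of $X\in[0,1]$ form a stationary ergodic process.
\end{enumerate}
On the other hand, for every $d\in(0,1)$ there is a singular source without atoms for which $\dreg=d$.
\end{corollary}

The laws in (i) are the stationary laws of the Markov recursion in \cite{ZJ}, when its maps are affine contractions and its continuous component is absent.

\section{Proofs}\label{sec:proofs}

\subsection{Blow-ups}

For $s\in[\frac12,1]$, let $T^\nu_s(y)$ and $\Sigma^\nu_s(y)$ be the mean and covariance of the probability measure proportional to $e^{-|y-u|^2/2s^2}\nu(du)$. We work in the coordinates $u\mapsto2^m(u-x)$, with $\sigma=s2^{-m}$ and $\nu=\nu_{x,m}$. The observation $x+\sigma Z$ becomes $sZ$, and $T_\sigma$ becomes $T^\nu_s$. A denoiser of the form \eqref{eq:prox} keeps that form, with weight $4^m\lambda$.

Let $\Mc_L$ be the set of normalized measures such that
\[
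\nu(\bar B_r)\ge r^{n+1}/L\quad(0<r\le1),\qquad\nu(B_r)\le Lr^{n+1}\quad(r\ge1).
\]

\begin{lemma}\label{lem:compact}
\begin{enumerate}
\item[(a)] The set $\Mc_L$ is compact, and on it $\rho$ induces vague convergence. On $\Mc_L$, both $T^\nu_s(y)$ and $\Sigma^\nu_s(y)$ are jointly continuous in $(\nu,s,y)$, and $|T^\nu_s(y)|\le C_L(1+|y|)$.
\item[(b)] As $L\to\infty$, $\PP(\nu_{X,m}\notin\Mc_L)\to0$, uniformly in $\mu$ and $m$.
\item[(c)] Every $\nu\in\Gc\cap\Mc_L$ is a multiple of $e^{-\langle u-a,J(u-a)\rangle/2}\Hc^k_V$, where $a\in V$ and $J\succeq0$ acts on $V$. In that case $\Sigma^\nu_s=s^2(\Id+s^2J)^{-1}$ on $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both bounds that define $\Mc_L$ pass to vague limits. The upper bound gives vague compactness and makes the tails of all Gaussian integrals uniformly small. This proves the topological claims. By Jensen's inequality,
\[
e^{|T^\nu_s(y)-y|^2/4}\le Le^{2(1+|y|)^2}\int e^{-|u-y|^2/4}\,\nu(du)\le C_Le^{3(1+|y|)^2},
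\]
which gives the growth bound.

(b) Let $r\le R$, and partition $\RR^n$ into cubes of diameter $r$. Then
\[
\EE\frac{\mu(\bar B(X,R))}{\mu(\bar B(X,r))}\le\sum_Q\ \sum_{Q':\dist(Q,Q')\le R}\mu(Q')\le C(R/r)^n .
\]
Apply Markov's inequality to the pairs $(r,R)=(2^{-m},2^{i-m})$ and $(2^{-m-i},2^{-m})$, for $i\ge0$. With probability at least $1-C/A$, each of these ratios is at most $A2^{(n+1)i}$. On this event, the normalizing constant of $\nu_{X,m}$ is within a factor $C_A$ of $\mu(\bar B(X,2^{-m}))$. Hence $\nu_{X,m}\in\Mc_L$ for some $L=L(n,A)$.

(c) The origin lies in the support, so $\nu=e^{-q}\Hc^k_V$ for a linear subspace $V$ and a polynomial $q$ of degree at most two. If $q$ were unbounded below, $\nu(B_r)$ would grow at least exponentially. So $q$ has the stated form.
\end{proof}

We will use the following consequence. Take blow-ups $\nu_j=\nu_{X_j,m_j}$ of arbitrary sources, where $m_j$ may be random but is independent of $X_j$. Let $L_j$ be the least integer with $\nu_j\in\Mc_{L_j}$. The pairs $(\nu_j,L_j)$ are tight. By Skorokhod's theorem, a subsequence can be realized so that, almost surely, $\nu_j\to\nu$ within one (random) set $\Mc_L$. We call $\nu$ a \emph{coupled limit}.

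\subsection{Regularizer}\label{sec:reg}

We first find the measures whose posterior means can share a regularizer. Let $\nu\in\Mc_L$ be different from $\delta_0$. Let $V$ be the span of its support, and let $\Omega$ be the interior in $V$ of the convex hull of the support. For $\gamma=s^{-2}$ and $\eta\in V$, put
\[
\Psi_\gamma(\eta)=\ln\int e^{\langle\eta,u\rangle-\gamma|u|^2/2}\,\nu(du).
\]
This function is finite on all of $V$ and has a positive definite Hessian. So $\nabla\Psi_\gamma$ is a diffeomorphism from $V$ onto $\Omega$ \cite[Theorem 3.6]{Brown}. Since $T^\nu_s(y)=\nabla\Psi_\gamma(\gamma y)$ for $y\in V$, we may define smooth vector fields on $\Omega$ by
\[
v_s(u)=(T^\nu_s|_V)^{-1}(u)-u .
\]

\begin{lemma}\label{lem:rigid}
If every two of the fields $v_s$, $s\in[\frac12,1]$, are linearly dependent over $\RR$, then $\nu\in\Gc$.
\end{lemma}

\begin{proof}
It suffices to show that one field $v_s$ is affine. Then $\Psi_\gamma$ is quadratic, so $\nu$ has a log-quadratic density on $V$. We may thus assume that $v_1$ is not identically zero.

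Let $\Psi^*_\gamma$ be the Legendre transform of $\Psi_\gamma$, and let $G_\gamma(u)=\Psi^*_\gamma(u)-\gamma|u|^2/2$. This function is smooth in $(\gamma,u)$, and $\nabla G_\gamma=\gamma v_s$. If $u=\nabla\Psi_\gamma(\eta)$, then
\[
\partial_\gamma\Psi^*_\gamma(u)=-\partial_\gamma\Psi_\gamma(\eta)=\tfrac12\big(|u|^2+\tr\nabla^2\Psi_\gamma(\eta)\big),\qquad\nabla^2\Psi_\gamma(\eta)=\big(\nabla^2\Psi^*_\gamma(u)\big)^{-1}.
\]
Therefore
\begin{equation}\label{eq:pde}
\partial_\gamma G_\gamma=\tfrac12\tr\big(\gamma\,\Id+\nabla^2G_\gamma\big)^{-1}.
\end{equation}

Put $\psi=G_1$, which is not constant. By hypothesis, $v_s=a(\gamma)v_1$ with $a(1)=1$. Hence $G_\gamma=\gamma a(\gamma)\psi+\beta(\gamma)$, where $a$ and $\beta$ are smooth. Consider the rational functions
\[
F_u(z)=\tr\big(\Id+z\nabla^2\psi(u)\big)^{-1}.
\]
Equation \eqref{eq:pde} becomes
\begin{equation}\label{eq:affine}
F_u(a(\gamma))=2\gamma\,(\gamma a)'(\gamma)\,\psi(u)+2\gamma\beta'(\gamma).
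\end{equation}

Fix $u_0,u_1$ with $\psi(u_0)\ne\psi(u_1)$. If $a$ were constant, then \eqref{eq:affine} would give $F_{u_1}(1)-F_{u_0}(1)=2\gamma(\psi(u_1)-\psi(u_0))$ for all $\gamma\in[1,4]$, which is impossible. So the range of $a$ contains an interval.

Given $u\in\Omega$, choose $t\in\RR$ with $\psi(u)=(1-t)\psi(u_0)+t\psi(u_1)$. By \eqref{eq:affine},
\[
F_u=(1-t)F_{u_0}+tF_{u_1}
\]
on the range of $a$, and hence as rational functions. Every nonzero eigenvalue $\kappa$ of $\nabla^2\psi(u)$ produces a pole of $F_u$ at $-1/\kappa$. So $\kappa$ is an eigenvalue of $\nabla^2\psi(u_0)$ or of $\nabla^2\psi(u_1)$.

The ordered eigenvalues of $\nabla^2\psi$ are thus continuous functions on the connected set $\Omega$ with finitely many values. They are therefore constant. In particular, the Laplacian $\Delta\psi$ and the Frobenius norm $|\nabla^2\psi|$ are constant, and
\[
0=\tfrac12\Delta|\nabla^2\psi|^2=|\nabla^3\psi|^2+\langle\nabla^2\psi,\nabla^2\Delta\psi\rangle=|\nabla^3\psi|^2 .
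\]
So $v_1=\nabla\psi$ is affine.
\end{proof}

Arbitrary regularizers have no useful compactness. To obtain an approximate version of the lemma, we eliminate the regularizer before passing to the limit.

\begin{lemma}\label{lem:stable}
For every $L$ and $\epsilon>0$ there is a $\delta>0$ such that the following holds for every source and every regularized denoiser. If $\nu_{x,m}\in\Mc_L$ and $\int_{O_m}e(x,\sigma)\,d\sigma/\sigma<\delta$, then $\rho(\nu_{x,m},\Gc)<\epsilon$.
\end{lemma}

\begin{proof}
Suppose not. After rescaling and passing to a subsequence, we obtain $\nu_j\to\nu\in\Mc_L\setminus\Gc$ and minimizers $\xh_{j,s}(y)$ of $|y-u|^2+\lambda_j(s)\phi_j(u)$, such that $\xh_{j,s}(y)\to T^\nu_s(y)$ for almost every $(s,y)$.

Fix two levels $s,s'$ at which the convergence holds for almost every $y$. Put $u=\xh_{j,s}(y)$ and $u'=\xh_{j,s'}(y')$. The values $\phi_j(u)$ and $\phi_j(u')$ are finite, and minimality gives
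\begin{align*}
\langle u'-u,\,2y-u-u'\rangle&\le\lambda_j(s)\,(\phi_j(u')-\phi_j(u)),\\
\langle u-u',\,2y'-u-u'\rangle&\le\lambda_j(s')\,(\phi_j(u)-\phi_j(u')).
\end{align*}
With $\theta_j=\lambda_j(s)/(\lambda_j(s)+\lambda_j(s'))$, it follows that
\begin{equation}\label{eq:pair}
\big\langle u'-u,\ (1-\theta_j)(2y-u-u')-\theta_j(2y'-u-u')\big\rangle\le0 .
\end{equation}
Along a further subsequence, $\theta_j\to\theta\in[0,1]$. Then \eqref{eq:pair} holds with $\theta$, $u=T^\nu_s(y)$ and $u'=T^\nu_{s'}(y')$ for almost all $y,y'$. By continuity it holds for all $y,y'$.

Now take $u\in\Omega$, $w\in V$ and $u'=u+tw$, with $y=u+v_s(u)$ and $y'=u'+v_{s'}(u')$. Divide by $t$ and let $t\downarrow0$. Since $w$ is arbitrary, we get
\[
(1-\theta)v_s=\theta v_{s'}\quad\text{on }\Omega .
\]
So $v_s$ and $v_{s'}$ are linearly dependent for almost all pairs $(s,s')$. Linear dependence is a closed condition, so this holds for all pairs. Lemma~\ref{lem:rigid} gives $\nu\in\Gc$, a contradiction.
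\end{proof}

These two proofs work on any interval of noise levels. The choice of an octave is only a convenience.

\subsection{One Octave}

The following bound controls Q-MAP at the places where the source is irregular.

\begin{lemma}\label{lem:moment}
Let $\sigma\in O_m$, $b=m+K$ and $\lambda=\tau\sigma^2$, with $K\ge0$ and $0<\tau\le2$. For every shift and every tie-breaking rule, Q-MAP satisfies
\[
\EE\,e(X,\sigma)^2\le\sigma^{-4}\,\EE|\xh_\sigma(Y)-T_\sigma(Y)|^4\le C(1+\tau K)^2 .
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's. Summing over cells of level $b$, put
\[
\Lambda=\sum_Q\frac{\mu(Q)}{\mu(Q_b(X))}\big(1+2^m\dist(Q,Q_b(X))\big)^{-n-1}.
\]
Then $\Lambda\ge1$ and $\EE\Lambda\le C2^{nK}$, so $\EE\ln^2\Lambda\le C(1+K)^2$. Let $r=2^m|\xh_\sigma(Y)-X|$. Comparing the cost of the minimizer with that of $X$ gives
\[
4^m|Y-\xh_\sigma(Y)|^2\le|Z|^2+\tau\ln\Lambda+\tau(n+1)\ln(1+r).
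\]
Hence $r^2\le C(1+|Z|^2+\tau\ln\Lambda)$. Finally, $T_\sigma(Y)-X=\sigma(Z-\EE[Z|Y])$ has fourth moment at most $C\sigma^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:octave}]
Clearly $\Gamma_m\le\Gamma^{\rm Q}_m$. Lemma~\ref{lem:stable} and Markov's inequality give
\[
g_m\le\epsilon+\PP(\nu_{X,m}\notin\Mc_L)+\Gamma_m/\delta(L,\epsilon).
\]
By Lemma~\ref{lem:compact}(b), $\Gamma_{m_j}(\mu_j)\to0$ therefore implies $g_{m_j}(\mu_j)\to0$.

Suppose now that $g_{m_j}(\mu_j)\to0$. It suffices to prove that $\Gamma^{\rm Q}_{m_j}(\mu_j)\to0$ along any subsequence with a coupled limit $\nu$. Almost surely $\nu\in\Gc$, so $\nu$ has the form in Lemma~\ref{lem:compact}(c).

\emph{Step 1: passing to the limit.} Fix $h=2^{-K}$, take $b=m_j+K$, and draw the shift uniformly. The rescaled cells are $h(z+\omega'+[0,1)^n)$, where $\omega'$ is uniform on $[0,1)^n$ and independent of the blow-up. Draw $s$ log-uniformly from $(\frac12,1]$, and put $y=sZ$. For a measure $\nu'$, Q-MAP selects a cell that maximizes
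\[
S_{\nu'}(Q)=\nu'(Q)\,e^{-\dist(y,Q)^2/2s^2},
\]
and returns the point of $\bar Q$ nearest to $y$. Let $r_h(\nu')$ be the largest distance from such a point to $T^{\nu'}_s(y)$.

Almost surely no coordinate of $\omega'$ is zero. Since $V$ contains the origin, all cell boundaries are then $\Hc^k_V$-null. So $S_{\nu_j}(Q)\to S_\nu(Q)$ for every cell, and these scores decay at infinity uniformly in $j$. For large $j$, every winning cell for $\nu_j$ is thus a winning cell for $\nu$. Hence $\limsup_jr_h(\nu_j)\le r_h(\nu)$. Lemma~\ref{lem:moment} provides uniform integrability, and we obtain
\begin{equation}\label{eq:rh}
\limsup_j\Gamma^{\rm Q}_{m_j}(\mu_j)\le4\limsup_j\EE\,r_h(\nu_j)^2\le4\,\EE\,r_h(\nu)^2 .
\end{equation}

\emph{Step 2: a bound uniform in $h$.} Let $\pi$ be the posterior under $\nu$, let $T$ be its mean, and let $f$ be its density on $V$. Divide $S_\nu$ by the normalizing constant of $\pi$, and call the result $S$. Then
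\begin{equation}\label{eq:score}
\pi(Q)\le S(Q)\le\pi(Q)\,e^{Ch(1+\dist(y,Q))}.
\end{equation}
The covariance of $\pi$ is at most $\Id$, so $f(u)\le e^{-3|u-T|^2/8}f((u+T)/2)$. The cube $(Q+T)/2$ meets at most $2^n$ cells. Thus a cell at distance $r$ from $T$ satisfies
\[
\pi(Q)\le4^ne^{-3r^2/8}\max_{Q'}\pi(Q').
\]
By \eqref{eq:score}, a winning cell has $3r^2/8\le n\ln4+Ch(1+|y-T|+r)$. Hence $r_h(\nu)\le C(1+|y-T|)$. This bound is square integrable, by Fatou's lemma and the identity $Y-T_\sigma(Y)=\sigma\EE[Z|Y]$.

\emph{Step 3: the limit $h\to0$.} Fix $\nu,s,y$ and $\omega'$. The plane $V$ cuts the cells in unequal areas, and we must check that this does not bias the maximizer. Let
\[
W(w)=\Hc^k_V(w+[0,1)^n),\qquad W^*=\sup_{z\in\ZZ^n}W(z+\omega')\in(0,\infty).
\]
For cells $Q=h(z+\omega'+[0,1)^n)$ in a bounded region, and for $u\in Q\cap V$, \eqref{eq:score} gives
\[
S(Q)=(1+O(h))\,h^kf(u)\,W(z+\omega').
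\]

Given $\epsilon>0$, choose $z_0$ with $W(z_0+\omega')>(1-\epsilon)W^*$. The function $W$ is invariant under translations by $V$. It is continuous at $z_0+\omega'$, because the cell boundary is null. So there is a $\delta>0$ such that $W(z_0+z+\omega')>(1-\epsilon)W^*$ whenever $\dist(z,V)<\delta$.

Since the torus is compact, finitely many points $w_1,\dots,w_p\in V$ form a $\delta$-net of $V$ modulo $\ZZ^n$. Hence for every $h$ there are $i$ and $z\in\ZZ^n$ with $|T/h-w_i-z|<\delta$. The cell with index $z_0+z$ lies within $O(h)$ of $T$, and its score is at least $(1-\epsilon-O(h))h^kf(T)W^*$.

By Step 2, winning cells stay in a bounded region. So on a winning cell $f\ge(1-\epsilon-O(h))f(T)$. As $\epsilon$ is arbitrary, $r_h(\nu)\to0$. Dominated convergence in \eqref{eq:rh} completes the proof.
\end{proof}

\subsection{Structure Estimation}

At a flat place it is enough to locate the plane and project onto it. The next lemma shows that rough knowledge of the log-probabilities suffices for this.

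Consider a measure $\nu$ and a grid of cubes of side $h=2^{-K}$. For $A,R\ge1$, we say that a function $\xi$ is \emph{$(A,R)$-adapted} to them if:
\begin{enumerate}
\item[(A1)] $\xi(u)\ge-A(1+|u|)$ for all $u$;
\item[(A2)] every cube $Q\subset\bar B_{6R}$ has a point $u\in\bar Q$ with $\xi(u)\le A-\ln\nu(Q)$;
\item[(A3)] every $u\in\bar B_{5R}$ lies in the closure of a cube $Q$ with $\xi(u)\ge-A-\ln\nu(Q)$.
\end{enumerate}

\begin{lemma}\label{lem:proj}
For every $L$ and $\epsilon>0$ there are $R\ge1$ and $\eta>0$ with the following property. Whenever $2^{-K}\le\eta$ and $0<\tau(A+K)\le\eta$, there is a $\delta>0$ such that, if
\begin{itemize}
\item $\nu\in\Mc_L$ and $\rho(\nu,\Fc)<\delta$,
\item $\xi$ is $(A,R)$-adapted to $\nu$ and a grid of side $2^{-K}$, and
\item $s\in[\frac12,1]$ and $\xh(y)$ minimizes $|y-u|^2+\tau s^2\xi(u)$,
\end{itemize}
then $\EE|\xh(sZ)-T^\nu_s(sZ)|^2\le\epsilon s^2$.
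\end{lemma}

\begin{proof}
We may enlarge $L$ so that $\Fc\subset\Mc_L$. Let $V$ be the plane of a flat measure within $\delta$ of $\nu$, let $P$ be the orthogonal projection onto $V$, and put $\psi=\tau s^2\xi$. Fix $R\ge1$ and $\zeta\in(0,1]$. We claim that, if first $\eta$ and then $\delta$ are small enough, the following hold.
\begin{enumerate}
\item[(1)] $\psi(u)\ge-\zeta(1+|u|)$ for all $u$.
\item[(2)] Every $v\in V\cap\bar B_R$ is within $\zeta$ of a point where $\psi\le\zeta$.
\item[(3)] $\psi(u)>5R^2$ if $|u|\le5R$ and $\dist(u,V)>\zeta$.
\end{enumerate}
Assume that $2\sqrt n\,\eta\le\zeta$. Then (1) follows from (A1). For (2), note that $\nu(B(v,h))\ge c_Rh^n$ when $\delta$ is small. This ball meets at most $3^n$ cubes, so (A2) gives a point within $\zeta$ of $v$ at which $\psi\le C_R\tau(A+K)\le C_R\eta$. For (3), the cube in (A3) lies in $\bar B_{6R}$, at distance at least $\zeta/2$ from $V$. If $\delta<\zeta/2$, its mass is at most $e^{18R^2}\delta$. So (3) holds for small $\delta$.

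By (1), and by (2) with $v=0$, we have $|y-\xh|^2\le(|y|+1)^2+2+|\xh|$. Hence $|\xh|\le2|y|+3$ for all $y$.

Now let $|y|\le R$ and $t=|y-Py|$. By (2), the minimum cost is at most $(t+\zeta)^2+\zeta\le5R^2$. So (3) gives $\dist(\xh,V)\le\zeta$, and (1) gives $|y-\xh|^2\le t^2+10R\zeta$. Therefore
\[
|\xh-Py|^2=|y-\xh|^2-t^2+2\langle y-Py,\xh\rangle\le12R\zeta .
\]
By Lemma~\ref{lem:compact}(a), we also have $|T^\nu_s(y)-Py|^2\le\zeta$ for $|y|\le R$, when $\delta$ is small. The expectation in the lemma is thus at most
\[
CR\zeta+C_L\,\EE\big[(1+|Z|)^2;\ |Z|>R\big].
\]
Choose $R$ large, and then $\zeta$ small.
\end{proof}

If $\nu_{x,m}\in\Mc_L$, then the rescaled Q-MAP regularizer $c_{m+K}$ is, up to an additive constant, $(C_L,R)$-adapted for every $R$. Since $\tau=K^{-2}$ gives $\tau(C_L+K)\to0$, we obtain the following.

\begin{lemma}\label{lem:qflat}
For every $L$ and $\epsilon>0$, and every sufficiently large $K$, there is a $\delta>0$ with the following property. If $\nu_{x,m}\in\Mc_L$ and $\rho(\nu_{x,m},\Fc)<\delta$, then Q-MAP with $b=m+K$ and $\lambda=\sigma^2/K^2$ has $e(x,\sigma)\le\epsilon$ for all $\sigma\in O_m$.
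\end{lemma}

\subsection{Estimation}

In this subsection, $m$ is uniform on $\{0,\dots,M-1\}$, $\sigma$ is log-uniform on $O_m$, and both are independent of $X$. Thus $\frac1M\sum_{m<M}\Delta_m=\EE\,e(X,\sigma)$.

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Each of (c) and (d) implies (a), by the definition of $\dreg$.

\emph{(a) implies (b).} By \eqref{eq:dreg}, the averages of $\Gamma_m$ tend to zero. By Theorem~\ref{thm:octave}, so do the averages of $g_m$. Hence every coupled limit $\nu$ of $\nu_{X,m}$, as $M\to\infty$, lies in $\Gc$ almost surely. It remains to show that $\nu\in\Fc$. Put
\[
\kappa_s(\nu)=\min\{n,\ s^{-2}\tr\Sigma^\nu_s(0)\},\qquad\chi=\kappa_{1/2}-\kappa_1 .
\]
The function $\chi$ is bounded, and it is continuous on each $\Mc_L$. Since $\kappa_{1/2}(\nu_{x,m})=\kappa_1(\nu_{x,m+1})$, its sum over scales telescopes, and $|\EE\chi(\nu_{X,m})|\le n/M$. So $\EE\chi(\nu)=0$. On the other hand, Lemma~\ref{lem:compact}(c) gives
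\[
\chi(\nu)=\tr\big[(\Id+J/4)^{-1}-(\Id+J)^{-1}\big]\ge0,
\]
with equality only for $J=0$. Thus $\nu\in\Fc$ almost surely.

\emph{(b) implies (c).} Given $\epsilon$, choose $L$ with $\PP(\nu_{X,m}\notin\Mc_L)\le\epsilon$, and let $K$ be large. By flatness and Lemma~\ref{lem:qflat}, we have $e(X,\sigma)\le\epsilon$ outside an event of probability at most $\epsilon+o(1)$. By Lemma~\ref{lem:moment}, $\EE\,e(X,\sigma)^2\le C$. The Cauchy--Schwarz inequality gives $D(\xh)\le d+\epsilon+C\sqrt\epsilon$.

\emph{(b) implies (d).} We use two properties of $c_*$. First, by repeatedly choosing a heaviest child, we find in the closure of every cell $Q$ a point with $c_*\le\Phi(Q)$. Second, a heaviest child carries at least $2^{-n}$ of the mass of its parent. So if $Q\subset P$ have positive mass and are $i$ levels apart, then
\begin{equation}\label{eq:Phi}
\ln\frac{\mu(P)}{\mu(Q)}-in\ln2\ \le\ \Phi(Q)-\Phi(P)\ \le\ \ln\frac{\mu(P)}{\mu(Q)} .
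\end{equation}

\emph{Step 1: choice of the shift.} Let $N_m(x)$ be the least $i_0\ge0$ such that $\bar B(x,2^{i/2-m})$ lies in the interior of $Q_{m-i}(x)$ for all $i_0\le i\le m$. For $w\in\RR^n/\ZZ^n$, put
\[
F(w)=\sum_{i\ge0}(i+1)^2\,\mathbf 1\Big\{\min_{1\le t\le n}\dist(w_t,\ZZ)\le2^{-i/2}\Big\}.
\]
Then $F$ is square integrable, and
\[
\sum_{m<M}N_m(x)^2\le\sum_{l<M}F\big(2^l(x-\omega)\big).
\]
Apply the $L^2$ maximal ergodic theorem to the doubling map, and then Fubini's theorem. For almost every $\omega$, the expectation $\EE N_m(X)^2$ is bounded uniformly in $M$. Fix such an $\omega$.

\emph{Step 2: a global bound.} Put
\[
\Lambda_m(x)=\sum_{i=0}^m2^{-(n+1)i}\frac{\mu(Q_{m-i}(x))}{\mu(Q_m(x))},
\]
so that $\Lambda_m\ge1$ and $\EE\Lambda_m(X)\le2$. Given $u$, let $r=2^m|u-x|$ and $i=\max\{N_m(x),\lceil2\log_2(1+r)\rceil\}$. If $i\le m$, then $u$ is interior to $Q_{m-i}(x)$, and so $c_*(u)\ge\Phi(Q_{m-i}(x))$. If $i>m$, then $c_*(u)\ge0=\Phi(Q_0(x))$. In both cases \eqref{eq:Phi} gives
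\begin{equation}\label{eq:global}
c_*(u)-\Phi(Q_m(x))\ge-\ln\Lambda_m(x)-C\big(1+N_m(x)+\ln(1+r)\big).
\end{equation}
Compare the minimizer with a point of $\overline{Q_m(X)}$ at which $c_*\le\Phi(Q_m(X))$. For $\tau\le1$, this yields
\[
4^m|\xh_\sigma(Y)-X|^2\le C\big(1+|Z|^2+\ln\Lambda_m(X)+N_m(X)\big).
\]
As in Lemma~\ref{lem:moment}, $\EE\,e(X,\sigma)^2$ is therefore bounded, uniformly in $M$ and in $\tau\le1$.

\emph{Step 3: adaptedness.} Given $\epsilon$, choose an integer $L$ such that, for every $M$, the event
\[
\nu_{X,m}\in\Mc_L,\qquad N_m(X)\le L,\qquad\Lambda_m(X)\le L
\]
has probability at least $1-\epsilon$. Take $R$ and $\eta$ from Lemma~\ref{lem:proj}. Fix $K$ with $2^{-K}\le\eta$, and fix $i_0\ge L$ with $2^{i_0/2}\ge6R$.

Suppose that this event holds at $X=x$ and that $m\ge i_0$. Let $\xi$ be the function $c_*-\Phi(Q_m(x))$ in rescaled coordinates. It satisfies (A1), by \eqref{eq:global}. The rescaled cell $P=Q_{m-i_0}(x)$ contains $\bar B_{6R}$. Both $|\ln\nu_{x,m}(P)|$ and $|\Phi(Q_m(x))-\Phi(P)|$ are at most $C_{L,i_0}$. By \eqref{eq:Phi}, every cell $Q\subset P$ of level $m+K$ and positive mass therefore satisfies
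\[
\big|\Phi(Q)-\Phi(Q_m(x))+\ln\nu_{x,m}(Q)\big|\le C_{L,i_0,K}.
\]
This gives (A2), by the first property of $c_*$. It also gives (A3), because $\Phi$ is nondecreasing along chains.

So $\xi$ is $(A,R)$-adapted, with a constant $A$ that does not depend on $\tau$. For small $\tau$, Lemma~\ref{lem:proj} and flatness give $e(X,\sigma)\le\epsilon$ outside an event of probability at most $\epsilon+o(1)$. Step 2 and the Cauchy--Schwarz inequality finish the proof.
\end{proof}

\subsection{Rectifiable Sources}

We use two facts from geometric measure theory; see \cite[Theorems 4.8 and 5.1]{DeLellis} and \cite[Chapter 16]{Mattila}. Here a tangent measure at $x$ is a vague limit of $r^{-k}\mu(x+r\,\cdot)$ along a sequence $r\to0$.
\begin{itemize}
\item A $k$-rectifiable measure has, at almost every point, a unique tangent measure. It is a positive multiple of some $\Hc^k_V$, and the rescalings converge to it.
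\item (Marstrand--Mattila.) Suppose that, at almost every point, \eqref{eq:density} holds with $\alpha=k$ and every tangent measure is a multiple of some $\Hc^k_V$. Then the measure is $k$-rectifiable.
\end{itemize}
By the Besicovitch differentiation theorem, restricting a measure to a Borel set preserves its densities and tangent measures at almost every point of that set.

\begin{proof}[Proof of Theorem~\ref{thm:rect}]
If \eqref{eq:density} holds at $x$, then all the blow-ups $\nu_{x,m}$ lie in one set $\Mc_{L(x)}$. Moreover, each of their limit points $\nu$ satisfies $\nu(B_r)\asymp r^{\alpha(x)}$ for all $r>0$. It is clear that (b) implies (a).

Assume (a). By Lemma~\ref{lem:stable}, for almost every $x$, every limit point lies in $\Gc$. Write it as in Lemma~\ref{lem:compact}(c). Letting $r\to0$ shows that $\alpha(x)=k$, so $\alpha(x)$ is an integer. If $J\ne0$, then $\nu(B_r)=O(r^{k-1})$ as $r\to\infty$, which is impossible. So the limit point is flat. Every tangent measure at $x$ is a multiple of a dilate of such a limit point. Now apply the Marstrand--Mattila criterion on each set $\{\alpha=k\}$, $k\ge1$. The set $\{\alpha=0\}$ consists of atoms. This proves (c).

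Assume (c). The measures $\mu_k$ are mutually singular, so $\rho(\nu_{x,m},\Fc)\to0$ for almost every $x$. For $p=1,2,\dots$, apply Lemma~\ref{lem:qflat} with $L=p$ and $\epsilon=1/p$ to obtain $K_p$ and $\delta_p$. Choose $m_1<m_2<\cdots$ such that
\[
\mu\Big\{x:\ \sup_{m\ge m_p}\rho(\nu_{x,m},\Fc)\ge\delta_p\Big\}\le2^{-p}.
\]
Use $K=K_p$ on the octaves $m_p\le m<m_{p+1}$. By the Borel--Cantelli lemma, for almost every $x$ and all large $p$, we have $e(x,\sigma)\le1/p$ on these octaves. This proves (b).
\end{proof}

\subsection{Scalar Sources}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\nu$ be any coupled limit of $\nu_{X,m}$, with $m$ uniform on $\{0,\dots,M-1\}$ and $M\to\infty$. Let $s$ be log-uniform on $(\frac12,1]$. By \eqref{eq:immse} and Fatou's lemma,
\begin{equation}\label{eq:fatou}
\EE\big[s^{-2}|T^\nu_s(sZ)|^2\big]\le d .
\end{equation}
If $d=0$, then $T^\nu_s$ vanishes identically. So $\nu=\delta_0$, and the source is flat. If $d=1$, then $\phi=0$ attains $d$. Now let $0<d<1$. In cases (i) and (ii), suppose for contradiction that the source is flat.

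(i) The measure $\mu$ has no atoms. Otherwise its heaviest atoms would form a finite set that each $f_p^{-1}$ maps into itself. That set would be a single common fixed point, and $d$ would be zero.

For $0<\epsilon<\frac14$ and $r=2^{-m}$, let $E$ be the set of $x$ with $\mu(B(x,\epsilon r))>\frac12\mu(B(x,r))$. No two points of $E$ have distance in $[2\epsilon r,r/2]$, since each of the two small balls would then be heavier than the other. By iterating the self-similarity, for large $m$ we can write $\mu$ as a mixture of affine copies of itself with diameters in $[c_\mu r,r/2]$. Hence
\[
\mu(E)\le\sup_x\mu(\bar B(x,C_\mu\epsilon)),
\]
which tends to zero with $\epsilon$. If $\nu_{x,m}$ is close enough to $\delta_0$, then $x\in E$. So $\PP(\nu=\delta_0)=0$, and $\nu$ is almost surely a multiple of Lebesgue measure. Then $T^\nu_s(y)=y$, and \eqref{eq:fatou} gives $d\ge1$, a contradiction.

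(ii) Here $d$ is the entropy rate of the digits, in bits. For $\ell\ge1$, put
\[
U_m=\log_2\frac{\mu(\bar B(X,2^{-m}))}{\mu(\bar B(X,2^{-m-\ell}))},\qquad U'_m=\log_2\frac{\mu(Q_m(X))}{\mu(Q_{m+\ell}(X))},
\]
with $\omega=0$. The ratio $\mu(\bar B(X,2^{-m}))/\mu(Q_m(X))$ is at least $1$ and has mean at most $3$. So $\EE|U_m-U'_m|\le2\log_23$.

The variable $U'_m$ is the conditional information of $\ell$ digits given the preceding ones. The martingale and ergodic theorems give $\lim_\ell\limsup_m\EE|U'_m/\ell-d|=0$. However, along the coupling, $U_m/\ell$ converges to $0$ or $1$ for each fixed $\ell$, because $\nu$ is flat. Fatou's lemma gives $\min\{d,1-d\}=0$, a contradiction.

For the last claim, take independent binary digits. In each block of positions $j^2<i\le(j+1)^2$, let the first $\lfloor d(2j+1)\rfloor$ digits be fair, and let the others be zero. Every cell of level $b$ with positive mass then has mass $2^{-db+o(b)}$. So the source is singular, has no atoms, and has information dimension $d$.

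Fix $\ell$. For all $m$ outside a set of density zero, the digits $m-\ell+1,\dots,m+\ell$ are either all fair or all zero. In the first case, the cells of level $m+\ell$ inside $Q_{m-\ell}(X)$ have equal masses. Also, with probability $1-O(2^{-\ell/2})$, the point $X$ is at distance at least $2^{\ell/2-m}$ from the ends of $Q_{m-\ell}(X)$. In the second case, the support lies within $2^{-m-\ell}$ of $2^{\ell-m}\ZZ$. Since $\ell$ is arbitrary, every coupled limit is almost surely $\delta_0$ or a multiple of Lebesgue measure. The source is flat, and Theorem~\ref{thm:flat} applies.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

At a fixed block length, regularized least squares attains the information dimension exactly for flat sources, and Q-MAP attains it for all of them. When Q-MAP fails to be optimal to first order, as it does on the fractal sources of Corollary~\ref{cor}, every other regularizer fails as well.

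Our bounds come from compactness. They are uniform over sources, but they are not explicit, and they depend on $n$. For that reason they do not give a lower bound per coordinate for non-separable regularizers as $n\to\infty$. That regime remains open, as does the value of $\dreg$ for a given source that is not flat.

\end{document}
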